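\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\ave}{ave}
\newcommand{\M}{\mathcal M}
\newcommand{\Mbar}{\overline{\mathcal M}}

\begin{document}

\title{\bf Variance Function Estimation without Smoothness from Three Realizations of a Nonstationary Process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Estimators of the variance function of a nonstationary process usually rely on smooth mean and variance functions. We show that three realizations make both assumptions unnecessary. For Gaussian errors with a known continuous correlation function, arbitrary site variances can be estimated consistently on a fixed domain, whatever the mean. Two realizations do not suffice. We determine the minimax risk within an absolute factor for every correlation matrix and every number $N\ge3$ of realizations. The maximum likelihood estimator is inconsistent, but multiplied by $N/(N-2)$ it is always within an absolute factor of minimax. For Mat\'ern errors of smoothness $\nu$ at $n$ grid sites in $d$ dimensions, the corrected estimator is asymptotically exactly minimax, with risk of order $N^{-1}n^{-2\nu/(2\nu+d)}$. When the correlation is unknown and $\nu<1$, a difference-based estimator of the local variogram attains the same rate in probability with a data-driven bandwidth.
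\end{abstract}

\section{Introduction}
\label{sec:intro}

Spatial data often have many locations and very few replicates. A small ensemble of climate model runs, a few scans of one brain, and a field surveyed in three seasons are examples. The variability of such data can change abruptly at a coastline, a tissue boundary or a change of soil. An interval estimate of the mean needs the variance at each location, and the sample variance at a location has only a few degrees of freedom. The usual remedy is to assume that nearby variances are similar and to smooth.

\citet{KZ} study the model $Z(s)=\mu(s)+\sigma(s)X(s)$, where $X$ is a stationary correlated process on an interval. They estimate $\sigma^2$ from one realization by smoothing squared differences, and they compare the result with a likelihood-based estimator. Their work raises three questions. When is the variance function masked by the other parts of the model? Does correlation make it harder to estimate? Should one use differences or likelihood?

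We answer these questions when at least three realizations are available. The mean then cannot mask the variance. Known correlation costs at most a constant factor, and it can take the place of smoothness altogether. With three observations and two free parameters at each site, all the variances can be estimated consistently. Under Mat\'ern errors, an arbitrary variance function can be estimated at the rate usually associated with a function as smooth as the errors. Likelihood is optimal after a correction of its degrees of freedom, and differences give the optimal rate for rough errors without knowledge of the correlation.

The reason lies in the product form of the model. At each site, the vector of residuals from the site mean has a length and a direction. The length is $\sigma(s)$ times the length of an unobserved error vector. The direction involves neither $\mu$ nor $\sigma$, and it turns quickly from site to site where the error vector is short. The directions therefore reveal the unobserved length, and a division gives $\sigma(s)$. With two realizations a direction is only a sign, and this information is lost.

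Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:model} sets out the model. Section~\ref{sec:theory} derives the minimax risk, the likelihood correction and the rates. Section~\ref{sec:band} treats unknown correlation and bandwidth selection. Section~\ref{sec:exp} computes the exact constant for exponential correlation, and Section~\ref{sec:summary} states what remains open. Three technical lemmas are proved in the supplementary material.

\section{Related Work}
\label{sec:related}

For independent errors, \citet{BL07} analyzed difference-based variance function estimators. \citet{WBCL} found the minimax rate $\max\{n^{-4q},n^{-2\beta/(2\beta+1)}\}$, where $q$ and $\beta$ measure the smoothness of the mean and the variance. Random designs were studied by \citet{Shen} and, for constant variance, by \citet{AL} and \citet{Dob}. For correlated errors, \citet{AS} proposed local likelihood and \citet{KZ} proposed differencing. All of these methods pool over locations at which the variance is assumed to be nearly the same. With unrestricted site parameters and a fixed number of replicates, the problem is one of incidental parameters in the sense of \citet{NS}, and consistency is not ordinarily expected.

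The closest statistical work is that of \citet{Styan}. He studied maximum likelihood estimation of normal variances with a known correlation matrix, and expressed the likelihood equations and the information through Hadamard products. His efficiency results concern fixed dimension and a growing number of replicates. The likelihood equations form the matrix scaling problem of \citet{MO}. To our knowledge, neither consistency nor a minimax theory was known when the dimension grows and the number of replicates stays bounded.

Two ideas from other fields are related. In blind calibration, unknown sensor gains multiply signals from a known subspace, and the problem is linear in the reciprocal gains \citep{BN}. \citet{LLB} showed that two noiseless snapshots can identify generic gains up to a common factor. We also work with reciprocals, but our errors have full rank and exact recovery is impossible. In brain imaging, \citet{Kiebel} used differences of normalized residuals to estimate the smoothness of a field free of its variance. Section~\ref{sec:band} uses such differences locally, to recover the variance itself.

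Our main tools are the invariant estimator of \citet{Pitman}, whose minimaxity is classical \citep{Kiefer}, and the variance inequality of \citet{BrL}.

\section{Data Model and Definition}
\label{sec:model}

At sites $s_1,\dots,s_n$ we observe
\begin{equation}
\label{eq:model}
Z_l(s_i)=\mu_i+\sigma_iX_l(s_i),\qquad l=1,\dots,N,
\end{equation}
where $X_1,\dots,X_N$ are independent copies of a centered Gaussian process $X$ with unit variance. The correlation matrix $R$ at the sites is positive definite, and $Q=R^{-1}$. It is known except in Section~\ref{sec:band}. The vectors $\mu\in\mathbb R^n$ and $\sigma\in(0,\infty)^n$ are arbitrary. We measure relative error by estimating $g_i=\log\sigma_i$.

\begin{definition}
The point-wise and the average minimax risks are
\[
\M_i=\inf_{T}\sup_{\mu,\sigma}E(T_i-g_i)^2,\qquad
\Mbar=\inf_{T}\sup_{\mu,\sigma}\frac1n\sum_{i=1}^nE(T_i-g_i)^2,
\]
where $T$ ranges over all estimators.
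\end{definition}

\begin{definition}
A stationary correlation function $\rho$ on $\mathbb R^d$ is of \emph{Mat\'ern type} $\nu>0$ if it has a spectral density $f(\omega)\asymp(1+|\omega|)^{-2\nu-d}$. The \emph{grid design} has the $n=m^d$ sites $s_j=j/m$, $j\in\{1,\dots,m\}^d$.
\end{definition}

For $\nu<1$ such a correlation satisfies $1-\rho(t)\asymp|t|^{2\nu}$ near zero, so $2\nu$ is the index $\alpha\in(0,2)$ of \citet{KZ}. We write $\Lambda_\beta$ for a ball of fixed positive radius about zero in the H\"older space of order $\beta>0$ on $[0,1]^d$, and $\Lambda_0$ for such a ball in the supremum norm.

Put $p=N-1$ and $a=N-2$. Apply the same $p$ orthonormal contrasts to the replicates at every site. This splits the data into the site means $\bar Z_i$ and the vectors
\[
Y_i=\sigma_iW_i\in\mathbb R^p .
\]
The $n\times p$ matrix $W$ with rows $W_i$ has independent $N(0,R)$ columns, and $|Y_i|^2$ is the residual sum of squares at $s_i$. Write
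\[
r_i=|W_i|,\qquad L_i=\log r_i,\qquad U_i=W_i/r_i=Y_i/|Y_i|.
\]
The directions $U=(U_1,\dots,U_n)$ are observed, and $\log|Y_i|=g_i+L_i$.

\begin{definition}
For $N\ge3$, with $\circ$ the entrywise product, define
\begin{equation}
\label{eq:G}
G=\{(N-2)I+Q\circ WW^\top\}^{-1},\qquad
\Gamma_k=\frac1n\sum_{i=1}^nE(G_{ii}^k),\quad k=1,2.
\end{equation}
\end{definition}

Entrywise products of positive semidefinite matrices are positive semidefinite, so $0\prec G\preceq I/a$. Below, $e_i$ is the $i$th unit vector, and the constants $c,C>0$ may change from line to line.

\section{Theoretical Results}
\label{sec:theory}

Section~\ref{sec:est} defines an invariant estimator. Sections~\ref{sec:risk} and~\ref{sec:mle} give finite-sample results for an arbitrary correlation matrix. Sections~\ref{sec:cons} and~\ref{sec:rate} apply them to spatial processes.

\subsection{Invariant estimator}
\label{sec:est}

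Define
\begin{equation}
\label{eq:pitman}
\hat g_i=\log|Y_i|-E(L_i\mid U).
\end{equation}
Its error $L_i-E(L_i\mid U)$ has mean zero and a distribution free of $\mu$ and $\sigma$. By Lemma~\ref{lem:pitman} it is exactly minimax for every $N\ge2$:
\begin{equation}
\label{eq:exact}
\M_i=E\var(L_i\mid U),\qquad \Mbar=\frac1n\sum_i\M_i .
\end{equation}
For independent errors $U$ is independent of $L$. Then $\M_i=\var(\log\chi_p)$ for all $n$, which is $\pi^2/24$ when $N=3$.

In general, polar coordinates show that $r$ given $U$ has density proportional to $e^{-V}$ on $(0,\infty)^n$, where
\begin{equation}
\label{eq:V}
V(r)=\frac12r^\top Ar-a\sum_j\log r_j,\qquad A_{jk}=Q_{jk}\,U_j^\top U_k .
\end{equation}
The matrix $A$ is positive definite, because $x^\top Ax=\tr(F^\top QF)$ for the matrix $F$ with rows $x_jU_j$. Hence $V$ is convex. For $N\ge3$ and $D=\diag(r)$, its Hessian $H=A+aD^{-2}$ satisfies
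\begin{equation}
\label{eq:H}
H^{-1}=DGD .
\end{equation}

\subsection{Risk of the estimator}
\label{sec:risk}

\begin{theorem}
\label{thm:risk}
Let $N\ge3$ and $n\ge1$, and let $R$ be any positive definite correlation matrix. Then
\begin{gather}
\cov(\hat g)\preceq E(G)\preceq\frac{I}{N-2},\label{eq:cov}\\
\frac{N-2}{N+7}\,E(G_{ii})\le\M_i\le E(G_{ii}),\label{eq:two}\\
\Gamma_1-9\Gamma_2\le\Mbar\le\Gamma_1 .\label{eq:sharp}
\end{gather}
\end{theorem}

\begin{proof}
The inequality of \citet{BrL} states that $\var(F)\le E(\nabla F^\top H^{-1}\nabla F)$ under a density proportional to $e^{-V}$ on an open convex set, if $V$ has a continuous positive definite Hessian $H$. Take $F=x^\top L$, whose gradient in $r$ is $D^{-1}x$. By \eqref{eq:H}, $\var(x^\top L\mid U)\le E(x^\top Gx\mid U)$. This gives \eqref{eq:cov} and, with \eqref{eq:exact}, both upper bounds.

For the lower bounds we show that this inequality can nearly be reversed. Fix $i$ and $U$. Consider the vector field
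\[
v(r)=H^{-1}e_i/r_i,\qquad\text{that is,}\qquad v_j=r_jG_{ji},
\]
and put $S=v^\top\nabla V-\operatorname{div}v$. With $E_k=e_ke_k^\top$,
\[
\partial G/\partial L_k=-GE_k(I-aG)-(I-aG)E_kG .
\]
All derivatives of $G$ in $L$ are therefore bounded, and Lemma~\ref{lem:ibp} applies. Since $v^\top Hv=G_{ii}$, it gives
\begin{equation}
\label{eq:score}
E(S\mid U)=0,\qquad E(L_iS)=E(G_{ii}),\qquad E(S^2)=E(G_{ii})+E(\tau_i),
\end{equation}
where $\tau_i=\sum_{j,k}\partial_kv_j\,\partial_jv_k$ and $\partial_k=\partial/\partial r_k$.

From $\partial_kH=-2ar_k^{-3}E_k$ we obtain
\[
\partial_kv_j=\frac{r_j}{r_k}\,G_{jk}z_k,\qquad z=2aGe_i-e_i .
\]
Thus $\tau_i=z^\top(G\circ G)z$. Because $G^2\preceq G/a$, we have $\sum_kG_{jk}^2\le G_{jj}/a$. It follows that $0\le x^\top(G\circ G)x\le a^{-1}\sum_jx_j^2G_{jj}$ for every $x$. The triangle inequality for this quadratic form gives
\[
\sqrt{\tau_i}\le2\Big(a\sum_jG_{ij}^2G_{jj}\Big)^{1/2}+G_{ii}.
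\]
Using $G_{jj}\le1/a$ yields the first bound below. Summing over $i$ with Minkowski's inequality yields the second:
\begin{equation}
\label{eq:tau}
\tau_i\le\frac9aG_{ii},\qquad \sum_i\tau_i\le9\sum_iG_{ii}^2 .
\end{equation}
By \eqref{eq:exact}, \eqref{eq:score} and the Cauchy--Schwarz inequality,
\[
\M_i\ge\frac{\{E(G_{ii})\}^2}{E(G_{ii})+E(\tau_i)}\ge E(G_{ii})-E(\tau_i).
\]
Together with \eqref{eq:tau}, these two inequalities complete the proofs of \eqref{eq:two} and \eqref{eq:sharp} respectively.
\end{proof}

The two sides of \eqref{eq:two} differ by a factor of at most ten, and their ratio tends to one as $N\to\infty$, uniformly in $n$ and $R$. Inequality \eqref{eq:cov} shows that known correlation cannot slow estimation down. Any linear smoother applied to $\hat g$ does at least as well as it would in a regression with independent errors of variance $1/(N-2)$.

\subsection{Likelihood-based estimator}
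\label{sec:mle}

Computing \eqref{eq:pitman} requires an $n$-dimensional integral. A convex minimization can replace it. The maximum likelihood estimator of $\mu$ is $\bar Z$. In the variables $x_j=|Y_j|/\sigma_j$, the negative profile log-likelihood is $x^\top Ax/2-N\sum_j\log x_j$ up to a constant. This function is strictly convex and tends to infinity at the boundary of the orthant and at infinity. Its unique minimizer is $\sqrt{N/a}\,r^*$, where $r^*$ minimizes $V$. Define the corrected estimator
\begin{equation}
\label{eq:cmle}
\tilde\sigma_i^2=\frac{N}{N-2}\,\hat\sigma^2_{i,\mathrm{ML}}=\frac{|Y_i|^2}{r_i^{*2}},\qquad \tilde g_i=\log\tilde\sigma_i .
\end{equation}
It has no bandwidth or penalty.

\begin{theorem}
\label{thm:mle}
There is an absolute constant $C_0$ such that, under the conditions of Theorem~\ref{thm:risk} and for all $\mu$ and $\sigma$,
\[
\frac1nE|\tilde g-g|^2\le\Mbar+C_0\Gamma_2\le\Big(1+\frac{10C_0}{N-2}\Big)\Mbar .
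\]
\end{theorem}

\begin{proof}
Write $E_U$ for expectation given $U$. Put $\bar r_j=E_U(r_j)$ and $\delta_j=\bar r_jE_U(1/r_j)-1\ge0$. Since $a\ge1$, the function $e^{-V}/r_j$ is integrable and log-concave, and so are its marginals \citep{Prekopa}. Lemma~\ref{lem:lc} and the Brascamp--Lieb inequality give
\begin{equation}
\label{eq:delta}
\delta_j\le C\var(L_j\mid U)\le CE_U(G_{jj}).
\end{equation}

The density $e^{-V}$ vanishes on the boundary of the orthant, so $E_U(\nabla V)=0$. Hence $(A\bar r)_j=a(1+\delta_j)/\bar r_j$, while $(Ar^*)_j=a/r_j^*$. With $t_j=\log(\bar r_j/r_j^*)$,
\begin{align*}
0\le\frac1a(\bar r-r^*)^\top A(\bar r-r^*)
&=\sum_j\big\{\delta_j(1-e^{-t_j})-(e^{t_j}+e^{-t_j}-2)\big\}\\
&\le\delta^\top t-|t|^2 .
\end{align*}
Therefore $|t|\le|\delta|$. Jensen's inequality gives $0\le\log\bar r_j-E_U(L_j)\le\log(1+\delta_j)$. Combining the two bounds, $|\tilde g-\hat g|\le2|\delta|$.

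The difference $\tilde g-\hat g$ is a function of $U$, so it is orthogonal to $\hat g-g$. Thus $E|\tilde g-g|^2\le n\Mbar+4E|\delta|^2$, and \eqref{eq:delta} proves the first inequality. The second follows from $\Gamma_2\le\Gamma_1/a\le10\Mbar/a$.
\end{proof}

\begin{remark}
For fixed $N$, the estimator \eqref{eq:cmle} is consistent whenever $\Mbar\to0$. The uncorrected estimator then converges to $(N-2)\sigma_i^2/N$, which is one third of the truth when $N=3$. One degree of freedom is lost to the mean, as in \citet{NS}. A second is lost to the unknown length at each site.
\end{remark}

\begin{remark}
\label{rem:single}
Theorems~\ref{thm:risk} and~\ref{thm:mle} do not need independent replicates. Suppose the $nN$ errors have any known nonsingular Gaussian law, and let $\mathbf Q_{jk}$ be the blocks of the precision matrix of $(W_1,\dots,W_n)$. The proofs hold with $A_{jk}=U_j^\top\mathbf Q_{jk}U_k$ and $G=(aI+DAD)^{-1}$. This covers a single realization whose mean and variance are constant on known groups of three sites.
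\end{remark}

\subsection{Consistency}
\label{sec:cons}

Let $\ell_i=\{R(I+R)^{-1}\}_{ii}$. This is the kriging variance of $X(s_i)$ when the process is observed at all sites with independent noise of unit variance.

\begin{theorem}
\label{thm:cons}
\begin{enumerate}
\item[(a)] For every $R$,
\[
\M_i\le\ell_i\Big(3+\log\frac1{\ell_i}\Big)\quad(N=3),\qquad
\M_i\le\frac{(N-1)\,\ell_i}{(N-2)(N-3)}\quad(N\ge4).
\]
\item[(b)] Let $X$ have a continuous, strictly positive definite correlation function on a compact metric space. For $N\ge3$, $\Mbar\to0$ as $n\to\infty$, uniformly over all sets of $n$ distinct sites.
\item[(c)] Let $N=2$, and suppose $X$ has continuous paths on that space with $\pi_+=P(\min_sX(s)>0)>0$. Then $\M_i\ge\pi_+^3/3$ for every design and every site.
\end{enumerate}
\end{theorem}

\begin{proof}
For $w\in\mathbb R^n$ put $b_i(w)=(e_i-w)^\top R(e_i-w)$. We first show that
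\begin{equation}
\label{eq:key}
G_{ii}\le\frac1{r_i^2}\Big\{b_i(w)+\frac1a\sum_jw_j^2r_j^2\Big\}\qquad\text{for all }w .
\end{equation}
Given $x\in\mathbb R^n$, let $F=\diag(x)W$. Then $x^\top G^{-1}x=\tr(F^\top QF)+a|x|^2$. Since $x_iW_i=F^\top(e_i-w)+\sum_jw_jx_jW_j$,
\[
|x_i|r_i\le b_i(w)^{1/2}\{\tr(F^\top QF)\}^{1/2}+\Big(\sum_jw_j^2r_j^2\Big)^{1/2}|x|.
\]
By Cauchy--Schwarz, $x_i^2r_i^2$ is at most $x^\top G^{-1}x$ times the expression in braces in \eqref{eq:key}. Taking $x=Ge_i$ proves \eqref{eq:key}.

(a) The minimum of $b_i(w)+|w|^2$ is $\ell_i$. Use the minimizer in \eqref{eq:key}, together with $E(r_j^2\mid W_i)=R_{ij}^2r_i^2+p(1-R_{ij}^2)$. For $p\ge3$ we have $E(r_i^{-2})=1/(p-2)$ and $E(r_j^2/r_i^2)\le p/(p-2)$, and the bound follows from \eqref{eq:two}. For $p=2$,
\[
E(G_{ii}\mid W_i)\le\min\{1,\ \ell_i(1+2/r_i^2)\},
\]
and $r_i^2/2$ is standard exponential. Integration gives the bound.

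(b) Given $\eta>0$, partition the space into finitely many cells, say $K$, within which all correlations exceed $1-\eta$. For each $i$, let $w$ be uniform on the sites in the cell of $s_i$. Then $b_i(w)\le2\eta$, and the values of $|w|^2$ sum over $i$ to at most $K$. So $n^{-1}\sum_i\ell_i\le2\eta+K/n$. The bounds in (a) are increasing and concave in $\ell_i$ and vanish at zero, so Jensen's inequality completes the proof.

(c) Here $W$ is one copy of $X$ at the sites. On an event $B$ of probability $\pi_+$ all $U_j$ equal $1$, and $E(L_i\mid U)$ is a constant $x$ on $B$. The density of $L_i$ is at most $\sqrt{2/(\pi e)}<1/2$. Hence $\M_i\ge E\{(L_i-x)^21_B\}\ge\frac12\int_{-\pi_+}^{\pi_+}u^2\,du$.
\end{proof}

The condition in (c) holds for every Mat\'ern type process on a cube. Its reproducing kernel space contains the constants there, so they lie in the support of its law. For these processes, three realizations are necessary and sufficient.

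\begin{remark}
Very smooth errors are the easiest case. For a Gaussian correlation function on $[0,1]^d$, the remainder after the Taylor polynomial of $X$ of degree less than $k$ has variance at most $C^k/k!$. The eigenvalues of $R$ beyond the largest $k^d$ therefore sum to at most $nC^k/k!$. Taking $k=\lceil\log n\rceil$ gives $\sum_i\ell_i=O(\log^dn)$. With four realizations, $n$ unrelated variances are estimated with average risk $O(n^{-1}\log^dn)$.
\end{remark}

\subsection{Asymptotic result}
\label{sec:rate}

We now find the exact order of the risk, and how much a smooth variance function adds. Put
\[
\lambda_0=n^{-1/(2\nu+d)},\qquad \varepsilon_n=n^{-2\nu/(2\nu+d)}=\lambda_0^{2\nu}=(n\lambda_0^d)^{-1}.
\]

\begin{theorem}
\label{thm:rate}
Assume the grid design in any dimension $d$ and a correlation of Mat\'ern type $\nu>0$. The following hold for large $n$, uniformly in $N\ge3$ and in the site $i$.
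\begin{enumerate}
\item[(a)] $\M_i\asymp\Mbar\asymp\varepsilon_n/N$.
\item[(b)] For every $\beta\ge0$,
\[
\inf_T\sup_{\mu\in\mathbb R^n,\ \log\sigma\in\Lambda_\beta}E(T_i-g_i)^2
\asymp\min\Big\{\frac1Nn^{-2\nu/(2\nu+d)},\ (Nn)^{-2\beta/(2\beta+d)}\Big\}.
\]
The lower bound holds even if $\mu=0$ is known.
\item[(c)] As $n\to\infty$, both $n^{-1}E|\tilde g-g|^2/\Mbar\to1$ and $\Gamma_1/\Mbar\to1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix an integer $k>\max(\nu,\beta)$. For $C/m\le\lambda\le1$, local polynomial regression provides weights $w^\lambda$ that are supported on $|s_j-s_i|_\infty\le\lambda$, are bounded by $C/(n\lambda^d)$, and reproduce the value at $s_i$ of each polynomial of degree less than $k$. One may take products of the one-dimensional weights in \citet[Section 1.6]{Tsy}. Then
\[
b_i(w^\lambda)\le C\int\min(1,|\lambda\omega|^{2k})f(\omega)\,d\omega\le C\lambda^{2\nu}.
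\]

\emph{A. A moment bound.} We claim that for some $\eta\in(0,1)$,
\begin{equation}
\label{eq:moment}
E(G_{ii}^{1+\eta})\le C(\varepsilon_n/N)^{1+\eta}.
\end{equation}
Let $t=r_i^2/p$ and $\nu'=\min(\nu,1)$, and let $\|\cdot\|$ be the $L^2$ norm given $W_i$. We have $\|r_j^2\|\le2r_i^2+4p(1-R_{ij}^2)$. Also $1-R_{ij}^2\le C|s_i-s_j|^{\nu'}$, because $\int|\omega|^{\nu'}f<\infty$. For any admissible $\lambda$ depending only on $W_i$, inequality \eqref{eq:key} gives
\[
\|G_{ii}\|\le\frac CN\Big\{\frac{\lambda^{2\nu}}t+\frac1{n\lambda^d}\Big(1+\frac{\lambda^{\nu'}}t\Big)\Big\}.
\]
If $t>1$, the choice $\lambda=\lambda_0$ gives $C\varepsilon_n/N$. If $1/n\le t\le1$, choose $\lambda=\lambda_0t^\kappa$, which is admissible for a small fixed $\kappa>0$. Since $\lambda_0\le t^{1/(2\nu+d)}$, the bound becomes
\[
\frac{C\varepsilon_n}N\big\{t^{2\nu\kappa-1}+t^{-d\kappa}+t^{\nu'/(2\nu+d)-d\kappa-1}\big\},
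\]
and all three exponents exceed $-1$ when $\kappa$ is small. If $t<1/n$, then $G_{ii}\le1/a\le a^{-1}\varepsilon_nt^{-2\nu/(2\nu+d)}$.

In all cases $\|G_{ii}\|\le CN^{-1}\varepsilon_n(1+t^{-u})$ for a fixed $u\in(0,1)$. For $0<x<1$, the moment $E(t^{-x})=(p/2)^x\Gamma(p/2-x)/\Gamma(p/2)$ is bounded over $p\ge2$. Choosing $\eta$ with $u(1+\eta)<1$ proves \eqref{eq:moment}.

\emph{B. Upper bounds.} By \eqref{eq:two} and \eqref{eq:moment}, $\M_i\le C\varepsilon_n/N$. Put $\lambda_\beta=(Nn)^{-1/(2\beta+d)}$ and $\lambda=\max(\lambda_0,\lambda_\beta)$. The rate in (b) equals $(Nn\lambda^d)^{-1}$, so only the case $\lambda=\lambda_\beta$ remains. There the estimator $\sum_jw_j^\lambda\hat g_j$ has bias $O(\lambda^\beta)$, and by \eqref{eq:cov} its variance is at most $C/(Nn\lambda^d)$.

\emph{C. Lower bounds.} Keep $\lambda=\max(\lambda_0,\lambda_\beta)$. Let $\phi_0\ge0$ be smooth and compactly supported with $\phi_0(0)=1$. Put $\phi(s)=\phi_0((s-s_i)/\lambda)$ and $\Phi=\diag(\phi(s_j))$. With $\mu=0$, compare $\sigma=1+h\phi$ and $\sigma=1$, where $h>0$. Their Kullback--Leibler divergence is
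\begin{multline}
\label{eq:KL}
\frac N2\Big[h^2\tr(Q\Phi R\Phi)+2\sum_j\{h\phi(s_j)-\log(1+h\phi(s_j))\}\Big]\\
\le\frac{Nh^2}2\{\tr(Q\Phi R\Phi)+Cn\lambda^d\}.
\end{multline}
The trace equals $\int u_\omega^*Qu_\omega\,f(\omega)\,d\omega$, where $u_\omega$ has entries $\phi(s_j)e^{\mathrm i\omega^\top s_j}$. If a vector $u$ consists of the values of a Schwartz function $\psi$ at the sites, then Fourier inversion and Cauchy--Schwarz give
\[
u^*Qu=\sup_{x\ne0}\frac{|x^*u|^2}{x^*Rx}\le C\int\frac{|\hat\psi|^2}f .
\]
On the grid, $u_\omega=u_{\bar\omega}$, where $\bar\omega\in[-\pi m,\pi m]^d$ is $\omega$ reduced modulo $2\pi m$. Taking $\psi(s)=\phi(s)e^{\mathrm i\bar\omega^\top s}$ gives $u_\omega^*Qu_\omega\le C\lambda^d(\lambda^{-1}+|\bar\omega|)^{2\nu+d}$. Since $|\bar\omega|\le\min(|\omega|,Cm)$, we have $\int|\bar\omega|^{2\nu+d}f\le Cm^d$. Therefore
\[
\tr(Q\Phi R\Phi)\le C(\lambda^{-2\nu}+n\lambda^d)\le Cn\lambda^d,
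\]
where the last step uses $\lambda\ge\lambda_0$.

Set $h^2=c/(Nn\lambda^d)$ with $c$ small. Then \eqref{eq:KL} is at most $1/2$. Since $\lambda\ge\lambda_\beta$, we also have $h^2\le c\lambda^{2\beta}$, so $\log(1+h\phi)\in\Lambda_\beta$. By Pinsker's inequality, every estimator of $g_i$ errs by at least $\frac12\log(1+h)$ with probability at least $1/4$ under one of the two models. This proves the lower bound in (b). The case $\beta=0$ and \eqref{eq:exact} give the lower bounds in (a).

\emph{D. Efficiency.} By \eqref{eq:moment} and $G_{ii}\le1/a$, we have $\Gamma_2\le CN^{-2}\varepsilon_n^{1+\eta}=o(\Mbar)$. Part (c) follows from \eqref{eq:sharp} and Theorem~\ref{thm:mle}.
\end{proof}

For fixed $N$, the rate in (b) is the usual nonparametric rate with $\beta$ replaced by $\max(\beta,\nu)$. Smoothness of the variance function improves the rate only if it exceeds that of the errors.

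\begin{remark}
The ratio $\sqrt N(\bar Z_i-\mu_i)/\exp(\hat g_i)$ is an exact pivot, and it converges to $N(0,1)$ whenever $\M_i\to0$. With three realizations, the critical value of the resulting exact $95\%$ interval for $\mu_i$ tends to $1.96$. Student's interval uses $4.30$.
\end{remark}

\section{Bandwidth Selection under Unknown Correlation}
\label{sec:band}

Keep the grid design and fix $N\ge3$. Let the correlation be $\rho_0(\cdot/\theta)$, where $\rho_0$ is an unknown function of Mat\'ern type $\nu$ for some unknown $\nu\in(0,1)$. The range $\theta\in(0,1]$ is also unknown. It may depend on $n$, provided that $m\theta\to\infty$. Constant $\theta$ gives infill asymptotics, and $\theta\to0$ gives mixed-domain asymptotics.

Let $\Delta$ be the lag-one difference along the first axis, with unit step $e$, and fix an integer $k\ge1+d/4$. Second differences suffice for $d\le4$. Put $\gamma=\var(\Delta^kX)$. The product $\gamma\sigma_i^2$ is the $k$th-order version of the local variogram of \citet{KZ}, and it determines all ratios of variances. In general the common factor cannot be removed under infill asymptotics, even for constant $\sigma$ \citep{Zhang}.

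Let $J_i(b)$ be the set of grid indices with $|j-i|_\infty\le b$, and let $J_i^\circ(b)$ contain those $j\in J_i(b)$ for which $j+ke\in J_i(b)$. The algorithm is as follows.

\begin{enumerate}
\item Compute the directions $U_j=Y_j/|Y_j|$.
\item At site $i$, let $\hat b$ be the first $b\in\{2k,4k,8k,\dots\}$, $b\le m$, for which
\[
T_i(b)=\sum_{j\in J_i(b)}|U_j-U_i|^2\ge1 .
\]
If there is none, take the largest candidate.
\item Estimate the local variogram by
\[
\hat\gamma_i=\frac{|Y_i|^2}{N-2}\ \ave_{j\in J_i^\circ(\hat b)}|\Delta^kU_j|^2 ,
\]
where $\ave$ denotes the average.
\item In the mixed-domain setting, estimate the variance by
\[
\check\sigma_i^2=\hat\gamma_i\,\frac{\operatorname{median}_j(|Y_j|^2/\hat\gamma_j)}{\operatorname{median}(\chi^2_{N-1})}.
\]
\end{enumerate}

Step 3 smooths only the directions, so a jump in $\mu$ or $\sigma$ causes no bias. No matrix is inverted and no correlation model is fitted.

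\begin{theorem}
\label{thm:diff}
Under these conditions, uniformly in $i$, $\mu$ and $\sigma$,
\[
\frac{\hat\gamma_i}{\gamma\sigma_i^2}=1+O_P\big((n\theta^d)^{-\nu/(2\nu+d)}\big).
\]
For constant $\theta$ this rate is optimal, even if the correlation is known. If $\theta\to0$, then also $\check\sigma_i^2/\sigma_i^2\to1$ in probability.
\end{theorem}

\begin{proof}
Neither ratio depends on $\mu$ or $\sigma$. Put $M=m\theta$, $b_0=M^{2\nu/(2\nu+d)}$ and $\epsilon=b_0^{-d/2}=(b_0/M)^\nu$. Then $\epsilon$ is the claimed rate, $b_0\to\infty$ and $b_0=o(M)$.

\emph{A. Differenced errors.} On $[-\pi,\pi]^d$, each coordinate of $\Delta^kW_j$ has spectral density
\[
|2\sin(x_1/2)|^{2k}\sum_{l\in\mathbb Z^d}M^df(M(x+2\pi l))\asymp M^{-2\nu}\frac{|x_1|^{2k}}{(M^{-1}+|x|)^{2\nu+d}},
\]
where $f$ is the spectral density of $\rho_0$. So $\gamma\asymp M^{-2\nu}$. Since $k>\nu+d/4$, the $L^2$ norm of this density is $O(\gamma)$. By Parseval's identity, the squared autocorrelations have a bounded sum. For deterministic $b\asymp b_0$ we have $|J_i^\circ(b)|\asymp b_0^d$, and Chebyshev's inequality gives
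\begin{equation}
\label{eq:lln}
\ave_{j\in J_i^\circ(b)}(\Delta^kW_j)(\Delta^kW_j)^\top=\gamma\{I_p+O_P(\epsilon)\}.
\end{equation}

\emph{B. Linearization.} For such $b$, let $\Omega=\max_{j\in J_i(b)}|W_j-W_i|$. Since $E|W_j-W_l|^2\le C(|j-l|/M)^{2\nu}$, Dudley's entropy bound gives $E(\Omega)=O(\epsilon)$. Hence $\Omega\le r_i/2$ with probability tending to one.

Let $\Pi=I_p-U_iU_i^\top$. The map $x\mapsto x/|x|$ has derivative $\Pi/r_i$ at $W_i$, and its second derivatives are $O(r_i^{-2})$ within distance $r_i/2$ of $W_i$. On the event above, for $j,j+e\in J_i(b)$,
\begin{equation}
\label{eq:lin}
|r_i\Delta U_j-\Pi\Delta W_j|\le C(\Omega/r_i)|\Delta W_j| .
\end{equation}
As $E|\Delta W_j|^2=O(\gamma)$, the average of $|r_i\Delta^kU_j-\Pi\Delta^kW_j|^2$ over $J_i^\circ(b)$ is $O_P(\epsilon^2\gamma)$. By \eqref{eq:lln} and $\tr\Pi=a$, the average of $|\Pi\Delta^kW_j|^2$ is $\gamma\{a+O_P(\epsilon)\}$. Since $|Y_i|=\sigma_ir_i$, the triangle inequality proves the expansion for each deterministic $b\asymp b_0$.

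\emph{C. The selected bandwidth.} For $b\asymp b_0$ and large $n$, both $\sum(1-R_{ij})$ and $\sum(1-R_{ij}^2)$ over $J_i(b)$ lie between fixed multiples of $(b/b_0)^{d+2\nu}$. The inequality $|U_j-U_i|\le2|W_j-W_i|/r_i$ gives $E\{r_i^2T_i(b_0/K)\}\le CK^{-d-2\nu}$. So $P\{T_i(b_0/K)\ge1\}$ is small when $K$ is large.

In the other direction, take $b=Kb_0$. On $\{\Omega\le r_i/2\}$ we have $|U_j-U_i|\ge|\Pi U_j|\ge|\Pi W_j|/(2r_i)$. Hence $T_i(b)\ge\Xi/(4r_i^2)$, where $\Xi=\sum_{J_i(b)}|\Pi W_j|^2$. Given $W_i$, the variable $\Xi$ is the squared norm of a centered Gaussian vector, with mean $\bar\Xi=a\sum(1-R_{ij}^2)\ge cK^{d+2\nu}$. Thus $E(e^{-x\Xi}\mid W_i)\le(1+2x\bar\Xi)^{-1/2}$ for $x>0$, and
\[
P(\Xi\le4r_i^2\mid W_i)\le3\{1+\bar\Xi/(2r_i^2)\}^{-1/2}.
\]
So $\limsup_nP\{T_i(Kb_0)<1\}$ is also small when $K$ is large.

Since $T_i$ is nondecreasing, $b_0/K\le\hat b\le2Kb_0$ with probability as close to one as desired. That interval contains a bounded number of candidates, and part B applies to each. This proves the expansion. Optimality follows from part C of the proof of Theorem~\ref{thm:rate}, which is a bound in probability.

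\emph{D. The common factor.} Let $\theta\to0$. By the Riemann--Lebesgue lemma, $R_{jl}\to0$ outside a vanishing fraction of pairs. The empirical distribution function of the $r_j^2$ then has vanishing variance at each point, so it converges in probability to that of $\chi_p^2$. By the expansion, for any $\eta>0$ the expected fraction of sites at which $\gamma|Y_j|^2/\hat\gamma_j$ differs from $r_j^2$ by a factor outside $1\pm\eta$ tends to zero. Hence $\gamma\operatorname{median}_j(|Y_j|^2/\hat\gamma_j)$ converges to the median of $\chi_p^2$, and the last claim follows.
\end{proof}

\section{Exponential Correlation Case Study}
\label{sec:exp}

\citet{KZ} simulate from the exponential correlation model. For that model we can compute the minimax constant.

\begin{theorem}
\label{thm:exp}
Let $d=1$ and $\rho(t)=\exp(-|t|/\theta)$, with the grid design. For fixed known $\theta$ and fixed $N\ge3$,
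\[
\Mbar\sim\frac{\Gamma((N-2)/2)}{\Gamma((N-1)/2)}\,\frac1{\sqrt{8(N-2)\theta n}},
\]
and the estimator \eqref{eq:cmle} attains this constant.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:rate}(c) it suffices to evaluate $\Gamma_1$. Regard $W$ as one continuous process, sampled on all the grids. Fix $s\in(0,1)$, and let $i=\lceil ns\rceil$ and $r=|W(s)|$. Put $\varrho=\exp\{-1/(n\theta)\}$ and $c_n=\varrho/(1-\varrho^2)\sim n\theta/2$. The precision matrix satisfies
\[
x^\top Qx=c_n\sum_j(\Delta x_j)^2+q(x),\qquad
q(x)=\frac{1-\varrho}{1+\varrho}|x|^2+\frac{\varrho}{1+\varrho}(x_1^2+x_n^2).
\]
By \eqref{eq:H}, $1/(r_i^2G_{ii})$ is the minimum of $x^\top Hx$ subject to $x_i=1$. With $\xi_j=c_n|\Delta U_j|^2\le4c_n$,
\begin{equation}
\label{eq:energy}
x^\top Hx=\sum_j\Big\{\Big(c_n-\frac{\xi_j}4\Big)(\Delta x_j)^2+\xi_j\Big(\frac{x_j+x_{j+1}}2\Big)^2\Big\}+a\sum_j\frac{x_j^2}{r_j^2}+q(x).
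\end{equation}
Every term is nonnegative.

Let $t_j=(j-i)/\sqrt n$. By the Markov property, $\sqrt{c_n}\,\Delta W_j=\sqrt\varrho\,\zeta_j+O_P(n^{-1/2})$ uniformly in $j$, with independent $\zeta_j\sim N(0,I_p)$. By \eqref{eq:lin} and the law of large numbers for $\zeta_j\zeta_j^\top$, for every bounded interval $J$,
\[
\frac1{\sqrt n}\sum_{t_j\in J}\xi_j\to\frac{a|J|}{r^2},\qquad
\max_{t_j\in J}\frac{\xi_j}{c_n}\to0,\qquad
\max_{t_j\in J}|r_j-r|\to0
\]
in probability. Every subsequence has a further subsequence along which these limits hold almost surely for all $J$ with rational endpoints. Along it, $n^{-1/2}$ times the minimum of \eqref{eq:energy} converges to
\[
\min_{\phi(0)=1}\int_{\mathbb R}\Big(\frac\theta2\phi'^2+\frac{2a}{r^2}\phi^2\Big)=\frac{2\sqrt{a\theta}}r .
\]
For the upper limit, insert $x_j=\phi(t_j)$ with $\phi$ smooth and compactly supported. For the lower limit, interpolate the minimizers linearly between the $t_j$. They equal one at zero and have derivatives bounded in $L^2[-K,K]$ for each $K$, so they have locally uniformly convergent subsequences. Drop the terms outside $[-K,K]$, use weak lower semicontinuity of $\int\phi'^2$, and let $K\to\infty$.

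Thus $\sqrt n\,G_{ii}\to1/(2r\sqrt{a\theta})$ in probability. By \eqref{eq:moment} the expectations converge and are bounded uniformly in $s$. Integrating over $s$ and using $E(1/r)=\Gamma(a/2)/\{\sqrt2\,\Gamma(p/2)\}$ completes the proof.
\end{proof}

For $N=3$ the leading term is $\sqrt{\pi/(8\theta n)}$. At $\theta=0.1$ and $n=1000$ it equals $0.063$. The minimax risk using only the observations at the site itself is $\pi^2/24\approx0.411$.

\section{Summary and Future Work}
\label{sec:summary}

With three realizations, correlation in the errors can do the work usually assigned to smoothness of the variance function. The matrix \eqref{eq:G} determines the minimax risk for every correlation structure and design. The likelihood estimator with divisor $N-2$ attains that risk within an absolute factor, and asymptotically exactly for Mat\'ern errors on a grid. Differences of normalized residuals attain the optimal rate when the correlation is unknown and $\nu<1$.

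The results have limits. They concern the variances at the observed sites, since interpolation needs some smoothness. They cover a single realization only as in Remark~\ref{rem:single}. A fixed nugget effect in $X$ bounds $Q_{ii}$ and prevents consistency with fixed $N$, because \eqref{eq:two} and $G_{ii}\ge1/(a+Q_{ii}r_i^2)$ give $\M_i\ge1/\{10N(1+Q_{ii})\}$. We have not treated unknown correlation with $\nu\ge1$, adaptation to the exact constant, or non-Gaussian errors.

\bigskip
\begin{center}
{\large\bf SUPPLEMENTARY MATERIAL}
\end{center}

The first lemma is the classical minimax argument for invariant estimators.

\begin{lemma}
\label{lem:pitman}
Equation \eqref{eq:exact} holds for every $N\ge2$.
\end{lemma}

\begin{proof}
The estimator $\hat g$ gives the upper bounds. For the lower bounds, let $g$ be uniform on $[-B,B]^n$ and, independently, $\mu\sim N(0,tI)$. Given $g$ and the errors, $\bar Z$ is a fixed shift of $\mu$. As $t\to\infty$, the total variation distance between the laws of $(g,Y,\bar Z)$ and $(g,Y,\mu)$ therefore tends to zero. Estimators may be restricted to $[-B,B]$, so the Bayes risk converges to the Bayes risk based on $Y$ alone.

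Observing $Y$ is the same as observing $y=g+L$ and $U$. For $0<b<B$, any estimator $T_i(y,U)$ has integrated risk
\begin{multline*}
(2B)^{-n}\int E\big[\{T_i(y,U)-y_i+L_i\}^2\,1\{|y-L|_\infty\le B\}\big]\,dy\\
\ge(1-b/B)^n\inf_\psi E\big[\{L_i-\psi(U)\}^2\,1\{|L|_\infty\le b\}\big].
\end{multline*}
The infimum equals $E\{P(|L|_\infty\le b\mid U)\var(L_i\mid U,|L|_\infty\le b)\}$. Let $B\to\infty$, then let $b\to\infty$ and use Fatou's lemma. The same priors serve for every $i$, which gives the statement for $\Mbar$.
\end{proof}

The second lemma is the standard identity for the second moment of a divergence, with a check that no boundary terms arise.

\begin{lemma}
\label{lem:ibp}
Let $r$ have density proportional to $e^{-V}$, with $V$ as in \eqref{eq:V} and $U$ fixed. Let $v_j=r_j\psi_j$, where $\psi_j$ and all its derivatives in $L$ are bounded. Then $S(v)=v^\top\nabla V-\operatorname{div}v$ satisfies
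\[
ES(v)=0,\qquad E\{L_iS(v)\}=E\psi_i,\qquad
ES(v)^2=E\Big(v^\top Hv+\sum_{j,k}\partial_kv_j\,\partial_jv_k\Big).
\]
\end{lemma}

\begin{proof}
The density of $L$ on $\mathbb R^n$ is proportional to $\exp(p\sum_jL_j-r^\top Ar/2)$. Its product with any polynomial in $(r,L)$ decays exponentially. The operator $v^\top\nabla=\sum_j\psi_j\,\partial/\partial L_j$ has bounded coefficients, and $S(v)$ and its derivatives in $L$ are bounded by polynomials in $r$. Integration by parts therefore gives $E(v^\top\nabla F)=E\{FS(v)\}$ for $F=1$, $F=L_i$ and $F=S(v)$. The first two choices give the first two identities.

The field $v'=(v^\top\nabla)v$ has components $r_j(\psi_j^2+\sum_k\psi_k\,\partial\psi_j/\partial L_k)$. It satisfies the hypothesis, so $ES(v')=0$. Direct differentiation gives
\[
v^\top\nabla S(v)=v^\top Hv+\sum_{j,k}\partial_kv_j\,\partial_jv_k+S(v'),
\]
and taking expectations proves the third identity.
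\end{proof}

\begin{lemma}
\label{lem:lc}
Let a positive variable $r$ have density proportional to $t\varphi(t)$, where $\varphi$ is a log-concave probability density on $(0,\infty)$. Then $E(r)E(1/r)-1\le C\var(\log r)$ for an absolute constant $C$.
\end{lemma}

\begin{proof}
Both sides are unchanged by scaling, so let $\varphi$ have mean one. Then $E(1/r)=1$, and $\delta=E(r)E(1/r)-1$ is the variance of $\varphi$. We use two standard facts. A log-concave law on the half-line has variance at most its squared mean \citep{KPB}, so $\delta\le1$. A log-concave density with mean zero and variance one is at most $Ce^{-c|x|}$, with absolute constants. Hence $\varphi(t)\le C\delta^{-1/2}e^{-c|t-1|}$.

The density of $\log r$ at $\log t$ is $t^2\varphi(t)$, which is therefore at most $C\delta^{-1/2}$. A variable whose density is bounded by $K$ has variance at least $1/(12K^2)$, and the result follows.
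\end{proof}

\begin{thebibliography}{99}

\bibitem[Anderes and Stein(2011)]{AS}
Anderes, E. B. and Stein, M. L. (2011). Local likelihood estimation for nonstationary random fields. \emph{J. Multivariate Anal.} 102, 506--520.

\bibitem[Aronow and Lopatto(2026)]{AL}
Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

\bibitem[Balzano and Nowak(2007)]{BN}
Balzano, L. and Nowak, R. (2007). Blind calibration of sensor networks. \emph{Proc. IPSN}, 79--88.

\bibitem[Brascamp and Lieb(1976)]{BrL}
Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.} 22, 366--389.

\bibitem[Brown and Levine(2007)]{BL07}
Brown, L. D. and Levine, M. (2007). Variance estimation in nonparametric regression via the difference sequence method. \emph{Ann. Statist.} 35, 2219--2232.

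\bibitem[Dobriban et~al.(2026)]{Dob}
Dobriban, E., Mukherjee, R., Robins, J. M. and Wang, Z. (2026). Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783.

\bibitem[Karlin et~al.(1961)]{KPB}
Karlin, S., Proschan, F. and Barlow, R. E. (1961). Moment inequalities of P\'olya frequency functions. \emph{Pacific J. Math.} 11, 1023--1033.

\bibitem[Kiebel et~al.(1999)]{Kiebel}
Kiebel, S. J., Poline, J.-B., Friston, K. J., Holmes, A. P. and Worsley, K. J. (1999). Robust smoothness estimation in statistical parametric maps using standardized residuals from the general linear model. \emph{NeuroImage} 10, 756--766.

\bibitem[Kiefer(1957)]{Kiefer}
Kiefer, J. (1957). Invariance, minimax sequential estimation, and continuous time processes. \emph{Ann. Math. Statist.} 28, 573--601.

\bibitem[Kim and Zhu(2016)]{KZ}
Kim, E. J. and Zhu, Z. (2016). One-dimensional nonstationary process variance function estimation. arXiv:1605.06579.

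\bibitem[Li et~al.(2015)]{LLB}
Li, Y., Lee, K. and Bresler, Y. (2015). Optimal sample complexity for blind gain and phase calibration. arXiv:1512.07293.

\bibitem[Marshall and Olkin(1968)]{MO}
Marshall, A. W. and Olkin, I. (1968). Scaling of matrices to achieve specified row and column sums. \emph{Numer. Math.} 12, 83--90.

\bibitem[Neyman and Scott(1948)]{NS}
Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. \emph{Econometrica} 16, 1--32.

\bibitem[Pitman(1939)]{Pitman}
Pitman, E. J. G. (1939). The estimation of the location and scale parameters of a continuous population of any given form. \emph{Biometrika} 30, 391--421.

\bibitem[Pr\'ekopa(1973)]{Prekopa}
Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34, 335--343.

\bibitem[Shen et~al.(2020)]{Shen}
Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. \emph{Ann. Statist.} 48, 3589--3618.

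\bibitem[Styan(1973)]{Styan}
Styan, G. P. H. (1973). Hadamard products and multivariate statistical analysis. \emph{Linear Algebra Appl.} 6, 217--240.

\bibitem[Tsybakov(2009)]{Tsy}
Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

\bibitem[Wang et~al.(2008)]{WBCL}
Wang, L., Brown, L. D., Cai, T. T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. \emph{Ann. Statist.} 36, 646--664.

\bibitem[Zhang(2004)]{Zhang}
Zhang, H. (2004). Inconsistent estimation and asymptotically equal interpolations in model-based geostatistics. \emph{J. Amer. Statist. Assoc.} 99, 250--261.

\end{thebibliography}

\end{document}
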